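# A Short Proof of Identifiability for Topic Models Under Expansion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anandkumar, Hsu, Javanmard and Kakade showed that second-order moments determine the topic-word matrix of a non-degenerate topic model whenever the support of the matrix expands and its non-zero entries are generic. Their proof rests on a null space property, which they establish by a probabilistic induction over rows. We replace that argument with one deterministic observation: if a combination of $s$ columns cancels in $s$ rows, then changing a single non-zero entry increases the rank of a submatrix. The resulting proof takes three short paragraphs and uses no external result beyond elementary linear algebra and Fubini's theorem. The observation also shows that their genericity condition is exactly the classical matching property of sparse matrices.

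## 1 Introduction

Latent variable models explain many observed quantities through a few hidden ones. In a topic model, the observations are the words of a document, the hidden variables are its topic proportions, and a topic-word matrix $A$ links the two. Before estimating $A$, one needs to know that the observations determine it.

When the topics may be arbitrarily correlated, word co-occurrences reveal the column span of $A$, but further assumptions are needed to single out a basis of that span. Anandkumar, Hsu, Javanmard and Kakade [2] found a combinatorial assumption that does so. They ask that each set $S$ of at least two topics use at least $|S|+d_{\max}$ words, where $d_{\max}$ is the largest number of words used by one topic. Under this *expansion* property and for generic entries, the columns of $A$ are the sparsest vectors in their span. This note gives a simpler proof of that result.

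### 1.1 Summary of contributions

**Identifiability under expansion.** The result of [2] has two parts. The substantive part says that, for generic entries, a combination of $s$ columns cancels in fewer than $s$ rows [2, Remark 2.2 and Appendix B]. The other part takes this bound as a hypothesis and combines it with expansion in one line of counting [2, Theorem 3.1]. Theorem 3.1 below contains both parts. The simplification is in the first part. The line of counting leaves nothing to remove, and we keep it.

**The meaning of genericity.** Our proof passes through a property that we call *rank stability*. Proposition 2.4 shows that it is equivalent to the genericity condition of [2], and also to the non-vanishing of an explicit finite list of minors. Thus the shorter argument reaches every matrix allowed in [2]. The equivalence is not needed for Theorem 3.1.

**Recovery by $\ell_1$ minimization.** For completeness we also prove the algorithmic companion [2, Theorem 3.2]. Here the ingredients are those of [2], and we only merge their two arguments by contradiction into one inequality. The applications to Bayesian networks and hierarchical models in [2] are not reproved.

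### 1.2 Our techniques

**The difficulty.** For a fixed vector $v$, the product $Av$ almost surely has no cancellation at all. But $v$ may be chosen after $A$, and there are uncountably many choices.

The proof in [2] handles this by showing that certain square submatrices have no null vector of full support. It reveals the rows one at a time and follows the decreasing chain of their null spaces. At each stage, either no vector of full support remains, or one is selected as a function of the rows seen so far and used to show that the dimension drops with conditional probability one. The resulting null space property is then converted into a bound on cancellations.

**Changing one entry.** We keep $v$ out of the probabilistic argument altogether. Suppose $v$ has $s$ non-zero coordinates and cancels in $s$ rows. Restricted to the support of $v$, these rows lie in a hyperplane of dimension $s-1$, so one of them is redundant. Changing a non-zero entry moves that row off the hyperplane and increases the rank.

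The current value of that entry is therefore the root of a minor, viewed as a non-constant affine function of the entry. This conclusion no longer mentions $v$, and it has probability zero. The induction, the chain of null spaces, the selection of random null vectors and the case distinction all disappear.

### 1.3 Related work

**Identifiability through sparsity.** The closest work is [2]. The statements of both theorems and the final counting step come from there. Its proof also uses the fact that a vector of full support is sensitive to every entry of a row. It builds on the dictionary learning method of Spielman, Wang and Wright [11], and was extended to overcomplete models in [3]. Adams, Hansen and Zhang [1] give graphical conditions for identifying linear causal models with non-Gaussian or heterogeneous noise.

**Sparsest bases.** Gottlieb and Neylon [7, Lemma 5] characterize sparsest bases by a lower bound on $\|Av\|_0$ for all $v$. Ni [10] shows that the strict form of this bound characterizes uniqueness, and notes that the conditions of [2] imply it. These characterizations take the bound as given, whereas our concern is to derive it. Marcott [9] relates a similar expansion inequality to the dimension of the family of subspaces having a basis with prescribed support.

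**Ranks of generic matrices.** The link between generic rank and bipartite matchings is classical; see Edmonds [4]. The matching property in Proposition 2.4 is the hypothesis under which Hoffman and McCormick [8] compute sparsest bases. The cancellation bound can also be deduced from that property with König's theorem, but our proof needs neither.

Increasing a rank by a perturbation is also an old idea. Our first step is an elementary instance of a principle going back to Flanders [5]: at a matrix of maximum rank in a real linear space of matrices, every member of the space maps the kernel into the image. Geelen [6] uses changes of single entries to find completions of maximum rank. Our contribution is to apply this idea to the theorem of [2].

## 2 Model and conditions for identifiability

**Notation.** Let $[n]=\{1,\dots,n\}$. The set of non-zero coordinates of a vector $v$ is $\operatorname{supp}(v)$, its size is $\|v\|_0$, and $v_S$ is the restriction of $v$ to $S$. A matrix $A=[a_{ij}]\in\mathbb R^{n\times k}$ has columns $a_1,\dots,a_k$ and column span $\operatorname{Col}(A)$. Its submatrix on rows $I$ and columns $S$ is $A_{I,S}$. For $S\subseteq[k]$, put
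$$
\mathrm N(S)=\bigcup_{j\in S}\operatorname{supp}(a_j),\qquad d_{\max}=\max_{j\in[k]}\|a_j\|_0 .
$$

### 2.1 Topic models

The hidden vector $h\in\mathbb R^k$ has finite second moments. Two observed words $x_1,x_2\in\mathbb R^n$ are conditionally independent given $h$, each with conditional mean $Ah$. Their cross moment is therefore
$$
\mathrm{Pairs}:=\mathbb E[x_1x_2^\top]=A\,\mathbb E[hh^\top]A^\top .
$$
Permuting or rescaling the columns of $A$ can be compensated by a change in $h$. To *identify* the columns thus means to determine the set of lines $\{\mathbb Ra_1,\dots,\mathbb Ra_k\}$. Equivalently, it means to determine the unit-norm columns up to order and sign.

### 2.2 Sufficient conditions

The following three conditions are those of [2].

**Condition 1 (Non-degeneracy).** The matrix $A$ has rank $k$, and no non-zero $\alpha\in\mathbb R^k$ satisfies $\alpha^\top h=0$ almost surely.

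Under this condition $\mathbb E[hh^\top]$ is positive definite, so $\mathbb E[hh^\top]A^\top$ maps onto $\mathbb R^k$. Hence
$$
\operatorname{Col}(\mathrm{Pairs})=\operatorname{Col}(A). \tag{1}
$$

**Condition 2 (Expansion).** Every $S\subseteq[k]$ with $|S|\ge2$ has $|\mathrm N(S)|\ge|S|+d_{\max}$.

**Condition 3 (Parameter genericity).** Every $v\in\mathbb R^k$ whose support $S$ has at least two elements satisfies
$$
\|Av\|_0>|\mathrm N(S)|-|S| .
$$

In other words, $Av$ vanishes on fewer than $|S|$ rows of $\mathrm N(S)$. What has to be proved is that this condition is indeed generic, in the following sense.

**Definition 2.1.** A *random perturbation* of $M\in\mathbb R^{n\times k}$ is obtained by adding independent atomless random variables to the non-zero entries of $M$.

**Remark 2.2.** In [2, Remark 2.2] the perturbations are required to have uncountable support. This has to be read as "atomless", which is what the proof there uses. For example, let $M$ have columns $(1,1,1,1,0,0)^\top$ and $(0,0,1,1,1,1)^\top$. Let each perturbation be $0$ with probability $1/2$ and uniform on $[0,1]$ otherwise. With probability $2^{-8}$ the matrix is unchanged, and then $v=(1,-1)^\top$ violates Condition 3.

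Our proof uses one auxiliary notion.

**Definition 2.3.** A matrix is *rank stable* if changing one of its non-zero entries never increases the rank of a submatrix.

**Proposition 2.4.** *For any real matrix $A$, the following are equivalent.*

1. *$A$ is rank stable.*
2. *$A$ satisfies Condition 3.*
3. *$A$ has the matching property: every square submatrix whose support contains a perfect matching between its rows and columns is non-singular.*

The proof is in Appendix B. In particular, among matrices with a given support, Condition 3 defines an open set and can be checked by evaluating finitely many determinants.

## 3 Identifiability and recovery

We can now state the main result.

**Theorem 3.1 (Identifiability; [2, Theorem 3.1 and Remark 2.2]).**

*(a) With probability one, a random perturbation of any matrix $M$ has the same support as $M$ and satisfies Condition 3.*

*(b) Under Conditions 1–3, the columns of $A$ are identifiable from $\mathrm{Pairs}$. Explicitly, let $d$ be the least integer for which*
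$$
Y_d=\{y\in\operatorname{Col}(\mathrm{Pairs}):\|y\|_0\le d\}
$$
*spans $\operatorname{Col}(\mathrm{Pairs})$. Then $Y_d=\mathbb Ra_1\cup\dots\cup\mathbb Ra_k$.*

Appendix A.1 contains the whole proof. Together, the two parts say that a non-degenerate model with expanding support and generic entries is identifiable. Neither $k$ nor $d_{\max}$ has to be known.

Computing $Y_d$ directly requires an exhaustive search. Under further conditions on the entries, the following algorithm of [2], adapted there from [11], uses $n$ linear programs instead.

> **Algorithm TWMLearn.** *Input:* $\mathrm{Pairs}$, of rank $k$.
>
> 1. For each $i\in[n]$, let $s_i$ minimize $\|y\|_1$ over all $y\in\operatorname{Col}(\mathrm{Pairs})$ with $y_i=1$.
> 2. Return $k$ linearly independent vectors among $s_1,\dots,s_n$, scaled to unit norm.

To state these conditions, let $P_i=\{j:a_{ij}\ne0\}$ be the set of topics that use word $i$. For $T\subseteq[n]$, put
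$$
\Delta_T(y)=\|y_{[n]\setminus T}\|_1-\|y_T\|_1 .
$$

**Theorem 3.2 (Recovery; [2, Theorem 3.2]).** *Assume Condition 1. Suppose that each row $i$ has an index $j=j(i)\in P_i$ and a gap $\gamma_i\in(0,1]$ such that $|a_{il}|\le(1-\gamma_i)|a_{ij}|$ for all $l\neq j$, and such that*

*(i) $\Delta_{\mathrm N(P_i)}(Aw)>0$ for every non-zero $w$ supported outside $P_i$;*

*(ii) $\Delta_{\mathrm N(\{j\})}(Au)>(1-\gamma_i)\|a_j\|_1\|u\|_1$ for every non-zero $u$ supported in $P_i\setminus\{j\}$.*

*If every topic equals $j(i)$ for some $i$, then TWMLearn returns the unit-norm columns of $A$, up to order and sign.*

The proof is in Appendix A.2. In [2], hypothesis (ii) is imposed for all $j\in P_i$, but only $j=j(i)$ is needed.

## Appendix A: Proofs of the theorems

### A.1 Proof of Theorem 3.1

**Step 1: rank stability implies Condition 3.** Suppose that $v$, with support $S$, violates Condition 3. Then $Av$ vanishes on a set $I\subseteq\mathrm N(S)$ of $|S|$ rows. The rows of $A_{I,S}$ lie in the hyperplane $v_S^\perp$, of dimension $|S|-1$, so one of them is in the span of the others. That row has a non-zero entry, because $I\subseteq\mathrm N(S)$. Double this entry. Since $v_S$ has no zero coordinate, the row leaves the hyperplane, while the other rows still span the old row space. The rank has increased, so $A$ is not rank stable.

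**Step 2: a random perturbation $A$ of $M$ is almost surely rank stable.** Take a position with $M_{ij}\ne0$, and fix all other entries of $A$. Every minor of $A$ is now an affine function of $a_{ij}$. If a change in $a_{ij}$ increases a rank, it turns some zero minor into a non-zero one, so $a_{ij}$ is the root of a non-constant function in this finite list. Being atomless and independent of the other entries, $a_{ij}$ almost surely avoids these finitely many roots, and also the value $0$. Fubini's theorem and a union bound over the positions show that, almost surely, $A$ is rank stable and has the support of $M$. With Step 1, this proves (a).

**Step 3: counting.** If $v$ has support $S$ with $|S|\ge2$, then Conditions 3 and 2 give
$$
\|Av\|_0>|\mathrm N(S)|-|S|\ge d_{\max}.
$$
By (1), it follows that $Y_{d_{\max}}=\mathbb Ra_1\cup\dots\cup\mathbb Ra_k$. This set spans $\operatorname{Col}(\mathrm{Pairs})$. Any smaller threshold excludes one of these $k$ independent lines, so $d=d_{\max}$. This proves (b). ∎

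### A.2 Proof of Theorem 3.2

If $y$ is supported in $T$, the triangle inequality gives
$$
\|y+y'\|_1\ge\|y\|_1+\Delta_T(y')\qquad\text{for all }y'\in\mathbb R^n. \tag{2}
$$
Fix $i$ and let $j=j(i)$. By (1), every feasible point of the $i$-th program can be written as $y=ta_j+Au+Aw$, where $t\in\mathbb R$, $u$ is supported in $P_i\setminus\{j\}$, and $w$ is supported outside $P_i$. Since $(Aw)_i=0$, the gap assumption gives
$$
1=y_i\le|a_{ij}|\bigl(|t|+(1-\gamma_i)\|u\|_1\bigr).
$$
Apply (2) first with $T=\mathrm N(P_i)$ and then with $T=\mathrm N(\{j\})$. Using (i) and (ii), we obtain
$$
\begin{aligned}
\|y\|_1&\ge|t|\,\|a_j\|_1+\Delta_{\mathrm N(\{j\})}(Au)+\Delta_{\mathrm N(P_i)}(Aw)\\
&\ge\bigl(|t|+(1-\gamma_i)\|u\|_1\bigr)\|a_j\|_1\;\ge\;\|a_j\|_1/|a_{ij}| .
\end{aligned}
$$
The second inequality is strict unless $u=w=0$. Hence the feasible point $a_j/a_{ij}$ is the unique minimizer.

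Thus every $s_i$ is a non-zero multiple of a column, and every column occurs. So $k$ linearly independent vectors can be selected, and any such selection contains one multiple of each column. ∎

## Appendix B: Proof of Proposition 2.4

**1 implies 2.** This is Step 1 of Appendix A.1.

**2 implies 3.** Suppose that a singular square submatrix $A_{I,J}$ has a perfect matching in its support. Choose $v\ne0$, with support $S\subseteq J$, such that $Av$ vanishes on $I$. The $|S|$ rows matched to $S$ lie in $I\cap\mathrm N(S)$, so $\|Av\|_0\le|\mathrm N(S)|-|S|$. For $|S|\ge2$ this contradicts Condition 3. For $|S|=1$ it contradicts $\|Av\|_0=|\mathrm N(S)|$.

**3 implies 1.** Suppose that changing a non-zero entry increases a rank. Then some singular square submatrix becomes non-singular. A non-zero term in the expansion of the new determinant gives a perfect matching in the new support, which is contained in the old support. The original singular submatrix therefore violates the matching property. ∎
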